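# The number of random quartets needed to infer an evolutionary tree by closure rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Closure rules derive new four-leaf subtrees (quartets) of an evolutionary tree from known ones. How many quartets must be supplied, at random and without error, before such rules yield almost all the others? For Dekker's dyadic rules we show that the threshold has order $n^3/\log^2 n$ for every binary tree on $n$ leaves. Admitting all valid rules with up to $\log n$ premises changes it by at most a constant factor. For the semidyadic rule alone, the threshold depends on the shape of the tree. It has order $n^3/\log^2 n$ if some vertex has three branches of linear size, and its worst-case order is $n^3\log\log n/\log^2 n$, attained by caterpillars. Finally, if the quartets arrive in random order, then with high probability the semidyadic rule recovers the whole tree at the very moment when the data first determine it.

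**Keywords.** Phylogenetic trees, quartets, dyadic closure, semidyadic closure, bootstrap percolation, hitting time.

## 1 INTRODUCTION

A binary tree is determined by its subtrees on four leaves (Colonius and Schulze [8]), and most of these subtrees follow from others by simple rules (Dekker [9]). Steel, Székely and Erdős [15] based a reconstruction method on this redundancy. They proved that one rule, the *semidyadic* rule, generates all quartets of a tree from its short ones, and they asked which sets of quartets determine a tree and allow it to be recovered efficiently. The approach was developed further by Erdős, Steel, Székely and Warnow [10].

The known results on the strength of such rules are deterministic. Dyadic rules suffice when exactly $n-3$ quartets determine a tree on $n$ leaves (Böcker *et al.* [5]). On the other hand, the semidyadic rule can fail on a set that determines a tree (Huber *et al.* [12]), and no bound on the number of premises gives a complete system of rules (Bryant and Steel [7]). Here we ask how strong the rules are on *typical* data. How many random quartets does closure need, and is anything gained by using more rules?

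This differs from the problem of estimating a tree from random quartets. Arvanitakis *et al.* [3] show that $O(n)$ samples suffice to estimate a tree, in polynomial time, up to any fixed fraction of wrong quartets. They also show that exact recovery needs $\Omega(n^3)$ samples. Closure demands more than estimation, since every quartet it returns comes with a proof.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\ell=\log n$ (natural logarithm) and $M=\ell^4$. Throughout, $n$ is large, and $K,K',\dots$ are positive constants. An event holds *with high probability* (whp) if its probability tends to 1 as $n\to\infty$, uniformly over the trees in question.

**Definitions: (I) Trees.** Let $B(n)$ be the set of trees with leaf set $[n]$ whose inner vertices have degree three. A *clade* is the set of leaves on one side of an edge. Two clades are nested, are disjoint, or cover $[n]$. A clade with at least two leaves is the disjoint union of two clades, its *children*. The three clades around an inner vertex are its *branches*.

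The *(quartet) split* $ab|cd$ is the partition of four leaves into the pairs $\{a,b\}$ and $\{c,d\}$. It is *valid* for $T$ if an edge separates the two pairs. The set of valid splits is $Q(T)$. The *caterpillar* is the tree for which $ab|cd$ is valid whenever $a<b<c<d$. For a set $W$ of splits, $L(W)$ is the set of leaves occurring in $W$.

**(II) Closures.** A set $A$ of splits *infers* a split $t$ if $t$ is valid for every $T\in B(n)$ with $A\subseteq Q(T)$. The two dyadic rules are

$$ab|cd,\ \ ac|de\quad\Longrightarrow\quad ab|ce,\ \ ab|de,\ \ bc|de, \tag{1}$$

$$ab|cd,\ \ ab|ce\quad\Longrightarrow\quad ab|de. \tag{2}$$

The *semidyadic closure* $\mathrm{sd}(A)$, denoted $cl_2(A)$ in [15], is the closure of $A$ under (1). The *dyadic closure* $\mathrm{dy}(A)$ is its closure under (1) and (2). The *closure of order $k$*, denoted $I_k(A)$, is the least superset of $A$ that contains every split inferred by at most $k$ of its members. For $A\subseteq Q(T)$,

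$$A\subseteq \mathrm{sd}(A)\subseteq \mathrm{dy}(A)\subseteq I_2(A)\subseteq I_3(A)\subseteq\dots\subseteq Q(T).$$

**(III) Random quartets.** Given $T\in B(n)$, the random set $Q=Q_p$ contains each valid split independently with probability $p=\lambda/n$. Its expected size is $(1+o(1))\lambda n^3/24$.

**(IV) Almost complete sets.** A clade is *small* if it has fewer than $4M$ leaves. A set $\Gamma\subseteq Q(T)$ is *almost complete* if it contains every valid split that does not have three leaves in one small clade. Maximal small clades are disjoint, so such a set misses at most $16n^2\ell^8$ of the $\binom n4$ valid splits.

In Section 2 we show, for every tree, that closure of order $k$ enlarges $Q$ by only a vanishing fraction when $\lambda$ is below a small multiple of $(k+\ell)^{-2}$. In Section 3 we show that, on a caterpillar, semidyadic closure is equally ineffective up to a small multiple of $\ell^{-2}\log\ell$. Section 4 gives upper bounds that match these within constant factors, the first of them for $2\le k\le\ell$. Thus rule (2) is worth a factor of order $\log\log n$ in the worst case, while all other rules with at most $\log n$ premises together are worth at most a constant. Section 4 ends with exact recovery, for which rule (1) is whp as good as unrestricted inference.

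The closest precedent for Section 2 is due to Alon, Snir and Yuster [2]. They construct incompatible sets of $O(n\log n)$ splits in which all subsets of size up to a constant times $n/\log n$ are compatible. Our lower bounds must also control derivations of unbounded length.

Our general strategy comes from bootstrap percolation. We bound structures of intermediate size, following Aizenman and Lebowitz [1]. We also merge clusters and grow a rare seed, as is done for graph bootstrap percolation [4] and jigsaw percolation [6]. The one substantial result that we quote is a theorem of Grünewald [11].

## 2 RULES OF ORDER $k$: A LOWER BOUND FOR ALL TREES

For a family of binary trees with leaf sets $L_1,\dots,L_i$, each of size at least four, the *excess* is

$$\Big|\bigcup_j L_j\Big|-3-\sum_j(|L_j|-3).$$

Grünewald [11, Theorem 1.1] proved that if every nonempty subfamily has nonnegative excess, then some tree has all members of the family as induced subtrees. By refining it and adding leaves, we may take this tree to lie in $B(n)$.

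**Theorem 1** *There is an absolute constant $\beta>0$ such that, if $T\in B(n)$, $k=k(n)\ge2$ and $\lambda\le\beta/(k+\ell)^2$, then whp*

$$|I_k(Q)\setminus Q|\le\lambda^{3/2}n^3=o(\mathbb E|Q|).$$

**Proof.** Call a nonempty set $W\subseteq Q(T)$ a *cluster* if $|L(W)|\le|W|+3$. Partition $Q$ into singletons, and repeat the following operation as long as possible: if $i$ parts, $2\le i\le k$, have leaf sets of excess at most zero, replace them by their union. Every part that arises is a cluster. Let $Q^*$ consist of the valid splits whose four leaves lie in $L(W)$ for some final part $W$.

We claim that $I_k(Q)\subseteq Q^*$. Let $A\subseteq Q^*$ with $|A|\le k$, and let $t\in Q(T)\setminus Q^*$. Choose at most $k$ final parts whose leaf sets account for the members of $A$, and take the subtrees of $T$ induced by these leaf sets. Add to this family a split $t'\ne t$ on the leaves of $t$.

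A subfamily of two or more of the induced subtrees has excess at least 1, because merging has stopped, and adding $t'$ lowers its excess by at most 1. A single subtree has excess 0, and adding $t'$ brings a new leaf, so the excess stays nonnegative. By Grünewald's theorem, $A\cup\{t'\}$ is valid for some tree. Hence $A$ does not infer $t$, and the claim follows.

Next we count clusters. The number of clusters with $x$ members and with leaves in a given set of size $u$ is at most

$$\sum_{4\le v\le\min(u,\,x+3)}\binom uv\frac{v^{4x}}{x!}\ \le\ \sum_{4\le v\le x+3}\Big(\frac{\mathrm eu}{v}\Big)^{x+3}\frac{v^{4x}}{x!}\ \le\ u^{x+3}(Kx^2)^x. \tag{3}$$

Put $\Lambda=k+\ell$, and suppose that a part with more than $\Lambda$ members arises. The first such part is a disjoint union of $i\le k$ clusters, of sizes $x_1,\dots,x_i\le\Lambda$. It has $J=\sum x_j>\Lambda$ members and $u\le J+3\le2J$ leaves. By (3), the expected number of these configurations in $Q$ is at most the sum, over $J$, $u$ and $(x_1,\dots,x_i)$, of

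$$\Big(\frac{\mathrm en}{u}\Big)^{J+3}\frac{p^J}{i!}\prod_j u^{x_j+3}(Kx_j^2)^{x_j}\ \le\ n^3\,\mathrm e^{J+3}\,\frac{u^{3i}}{i!}\prod_j(K\lambda x_j^2)^{x_j}.$$

For $1\le x\le\Lambda$ we have

$$(K\lambda x^2)^x\le(K\beta)^x(x/\Lambda)^2\le(4K\beta)^x\Lambda^{-2}.$$

Since $i\le\Lambda$, we also have

$$\frac{u^{3i}}{i!\,\Lambda^{2i}}=\frac{u^i}{i!}\Big(\frac u\Lambda\Big)^{2i}\le \mathrm e^{u}\,\mathrm e^{2iu/\Lambda}\le \mathrm e^{6J}.$$

There are at most $2^J$ compositions of $J$ and at most $2J$ values of $u$. The expectation is therefore at most $n^3\sum_{J>\ell}(K'\beta)^J$, which tends to zero if $\beta$ is small.

So whp every final part has at most $\Lambda$ members. In that case $|Q^*\setminus Q|\le Z$, where $Z$ is the sum of $(|W|+3)^4$ over all clusters $W\subseteq Q$ with $2\le|W|\le\Lambda$. By (3) with $u=n$,

$$\mathbb E[Z]\le n^3\sum_{2\le x\le\Lambda}(x+3)^4(K\lambda x^2)^2(K\beta)^{x-2}=O(\lambda^2n^3).$$

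As $\lambda\to0$, Markov's inequality finishes the proof. $\square$

## 3 THE SEMIDYADIC RULE: A LARGER LOWER BOUND FOR CATERPILLARS

On a caterpillar, each use of rule (1) needs a leaf that is on the right of one premise and on the left of the other. We show that a derivation must either use few such leaves or contain many overlapping quartets. Both possibilities are costly.

**Theorem 2** *There is an absolute constant $\beta>0$ such that, if $T$ is the caterpillar and $\lambda\le\beta\ell^{-2}\log\ell$, then whp $|\mathrm{sd}(Q)\setminus Q|\le\lambda^{3/2}n^3$.*

**Proof.** Each valid split has a *left pair* (its two smaller leaves) and a *right pair*. Rule (1) is unchanged when $(a,b)$ is exchanged with $(d,e)$. We may therefore write every application with $a,b<c<d,e$, and we call $c$ its *pivot*.

For $W\subseteq Q(T)$, let $H(W)$ be the set of leaves that lie both in a left pair and in a right pair of members of $W$. Inspection of (1) and induction give two facts.

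(F1) A leaf in a left pair of $\mathrm{sd}(W)$ lies in a left pair of $W$, and likewise on the right. In particular, all pivots of applications within $\mathrm{sd}(W)$ belong to $H(W)$.

(F2) A right pair of $\mathrm{sd}(W)$ whose smaller leaf is outside $H(W)$ is a right pair of $W$. A left pair of $\mathrm{sd}(W)$ whose larger leaf is outside $H(W)$ is a left pair of $W$. Indeed, the only pairs that (1) creates are the right pair $\{c,e\}$ and the left pair $\{b,c\}$.

Partition $Q$ into singletons. Merge distinct parts $W_1,W_2$ whenever (1) applies to some $ab|cd\in\mathrm{sd}(W_1)$ and $ac|de\in\mathrm{sd}(W_2)$. When this stops, $\mathrm{sd}(Q)$ is the union of the closures of the parts.

Put $r(W)=|W|+3-|L(W)|$. In a merger, $L(W_1)\cap L(W_2)$ contains $a,c,d$, and

$$r(W_1\cup W_2)=r(W_1)+r(W_2)+|L(W_1)\cap L(W_2)|-3. \tag{4}$$

So $r\ge0$ for every part. Let $s(W)$ be the number of members of $W$ that share at least two leaves with another member. We claim that every part $W$ with $|W|\ge2$ that arises has the following properties:

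$$\text{each member of }W\text{ has a leaf in }H(W),\qquad |H(W)|\le r(W)+s(W). \tag{5}$$

The first property holds because each member is itself a premise in its first merger.

For the second, consider a leaf that is *new* in a merger, meaning that it lies in $H(W_1\cup W_2)$ but in neither $H(W_1)$ nor $H(W_2)$. It must belong to $L(W_1)\cap L(W_2)$. It is not $a$, which by (F1) lies in a left pair of both parts, and similarly it is not $d$. By (4), the mergers that form $W$ produce at most $r(W)$ new leaves other than their pivots.

It remains to count the mergers whose pivot is new. Suppose that $m_0$ of the mergers forming $W$ join two singletons. Then exactly $m_0-1$ of them join two non-singletons. The $2m_0$ splits in the former mergers all count towards $s(W)$, and they pay for both kinds. Every other merger joins a singleton $\{q\}$ to a larger part. If its pivot $c$ is new, then (F2) shows that $q$ shares $\{c,d\}$ or $\{a,c\}$ with a member of that part. So $q$ counts towards $s(W)$ and pays for this merger. This proves (5).

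We now count the sets $W$ that satisfy (5) and have $j$ members, $2\le j\le2\ell$, and $v=j+3-r$ leaves, $r\ge0$. Note that $v\le3j$. Join two members of $W$ if they share at least two leaves, and properly two-colour a spanning forest of the nontrivial components of this graph. The larger colour class $W'$ has $t\ge s(W)/2$ members, each sharing two leaves with a member of $W\setminus W'$. Thus $h=|H(W)|\le r+2t$.

Given $L(W)$, $H(W)$ and $t$, we choose first $W\setminus W'$ and then $W'$. The number of choices is at most

$$\frac{(hv^3)^{j-t}}{(j-t)!}\cdot\frac{(6jv^2)^t}{t!}\le K^jj^{2j}h^{j-t}.$$

Moreover,

$$h^{j-t}\le j^{r/4}\,(4j/\log j)^j.$$

This is clear if $h\le\sqrt j$. Otherwise $h^{-t}\le j^{-t/2}\le j^{(r-h)/4}$, and $h^jj^{-h/4}$ is maximized at $h=4j/\log j$.

There are at most $j2^v$ choices for $t$ and $H(W)$, and $\binom nv\le n^{j+3}(3j/n)^r(\mathrm e/j)^j$ choices for $L(W)$. Multiply by $p^j$ and sum the resulting geometric series in $r$, whose ratio is $3j^{5/4}/n$. The expected number of these sets in $Q$ is then at most

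$$n^3\big(K'\lambda j^2/\log j\big)^j. \tag{6}$$

For $2\le j\le2\ell$, the expression in parentheses is at most $4K'\beta$. If some part has at least $\ell$ members, then a part with between $\ell$ and $2\ell$ members has arisen. By (6), this has probability $o(1)$ when $\beta$ is small. Also by (6), the sum of $(|W|+3)^4$ over parts with $2\le|W|\le\ell$ has expectation $O(\lambda^2n^3)$. Markov's inequality completes the proof, as in Theorem 1. $\square$

## 4 MATCHING UPPER BOUNDS

We first show that a configuration on polylogarithmically many leaves, which we call a seed, makes the closure almost complete. We then construct seeds. Finally we deal with the splits that an almost complete set may miss.

In this section $\Gamma$ is a set closed under (1), with $Q\subseteq\Gamma\subseteq Q(T)$. When applying (1), we write the two premises in the pattern displayed there.

### 4.1 FROM A SEED TO ALMOST ALL QUARTETS

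Let $S_1,S_2,S_3$ be disjoint nonempty sets of leaves. A pair $\{y,z\}\subseteq S_i$ is a *link* if $yz|st\in\Gamma$ for all $s$ and $t$ taken one from each of the other two sets. The triple $(S_1,S_2,S_3)$ is *linked* if the links form a connected graph on each $S_i$. Three singletons are always linked. The definition is symmetric in the three sets, so the next lemma holds with the indices permuted.

**Lemma 1** *Let $(S_1,S_2,S_3)$ be linked, $y\in S_1$ and $z\notin S_2\cup S_3$. If $yz|st\in\Gamma$ for one pair $(s,t)\in S_2\times S_3$, then $(S_1\cup\{z\},S_2,S_3)$ is linked and $\{y,z\}$ is a link.*

**Proof.** If $\{t,u\}$ is a link in $S_3$, then $yz|st$ and $ys|tu$ give $yz|su$ and $zs|tu$. Use the first conclusion along paths of links in $S_3$, and symmetrically in $S_2$. This gives $yz|st$ for all $(s,t)$. The second conclusion then shows that the links in $S_2$ and $S_3$ remain links when $z$ is added. $\square$

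Fix a constant $\alpha>0$. Let $X$ be a clade with $|X|\ge\alpha n$. For distinct $c,d,e\notin X$, the validity of $xc|de$ does not depend on the choice of $x\in X$. When it is valid, we call $c|de$ a *valid triple*. We say that this triple is *observed* if $xc|de\in Q$ for some $x\in X$.

For $\lambda\ge\ell^{-2}$, valid triples are observed independently, with a common probability $\rho\ge\alpha/(2\ell^2)$. Hence each of the following statements fails with probability $\exp(-\Omega(\ell^2))$:

- a given set of at least $M/2$ valid triples contains an observed one;
- a random graph with edge probability $\rho$ on $m$ vertices, $M/2\le m\le n$, is connected.

For the second statement, the failure probability is at most $\sum_{i\ge1}n^i\mathrm e^{-\rho im/2}$. We may therefore assume that any polynomial number of such statements hold together.

**Lemma 2** *If $\lambda\ge\ell^{-2}$, the following holds whp. Let $X,Y$ be disjoint clades with $|X|\ge\alpha n$ and $|Y|\ge2M$, and let $c\notin X\cup Y$. Let $G$ be a set of pairs from $Y$ such that, for distinct $d,e,f\in Y$:*

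*(i) if $c|de$ is observed, then $\{d,e\}\in G$;*

*(ii) if $\{d,e\}\in G$ and $d|ef$ is observed, then $\{d,f\},\{e,f\}\in G$.*

*Then $G$ contains all pairs from $Y$.*

**Proof.** Let $Z\subseteq Y$ be a clade with $|Z|\ge M$. Let $Z_1,Z_2$ be its children, with $|Z_1|\ge|Z_2|$, and let $d\in Z_2$. We may assume that $c|de$ is observed for some $e\in Z_1$, and that the pairs $\{e,f\}\subseteq Z_1$ with $d|ef$ observed form a connected graph on $Z_1$. Then $\{d,f\}\in G$ for every $f\in Z_1$. So $G$ contains every pair that lies in no clade of fewer than $M$ leaves.

For any other pair $\{e,f\}\subseteq Y$, let $Z$ be the largest clade of fewer than $M$ leaves that contains it. Since $|Y\setminus Z|\ge M$, we may assume that $d|ef$ is observed for some $d\in Y\setminus Z$. We have already shown that $\{d,e\}\in G$, so (ii) gives $\{e,f\}\in G$. $\square$

Suppose next that $X$ and $Y$ are complementary clades, and that

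$$xx'|de\in\Gamma\quad\text{for all pairs }\{x,x'\}\subseteq X,\ \{d,e\}\subseteq Y. \tag{7}$$

Call a triple $c|de$ in $Y$ *known* if $xc|de\in\Gamma$ for some $x\in X$. The same then holds for every $x'\in X$, by (1) applied to $xx'|cd$ and $xc|de$. Known triples obey two rules:

$$c|de,\ d|ef\text{ known}\quad\Longrightarrow\quad c|df,\ c|ef\text{ known, and }cd|ef\in\Gamma; \tag{8}$$

$$c|de,\ d|cf\text{ known}\quad\Longrightarrow\quad f|de\text{ known, and }cf|de\in\Gamma. \tag{9}$$

For (8), apply (1) to $xc|de$ and $xd|ef$. For (9), apply it to $cf|xd$ and $cx|de$. The hypotheses of (8) and (9) describe the two shapes of a rooted binary tree on four leaves. Consequently,

$$\text{a valid split inside }Y\text{ lies in }\Gamma\text{ if its four triples are known.} \tag{10}$$

A *seed* is a linked triple $(S_1,\{c\},S_3)$ with $|S_1|,|S_3|\ge M$, whose sets lie respectively in the branches $V_1,V_2,V_3$ of a vertex with $|V_1|,|V_3|\ge\alpha n$.

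**Theorem 3** *Fix $\alpha>0$ and let $\lambda\ge\ell^{-2}$. Then whp every set $\Gamma$ that is closed under (1), satisfies $Q\subseteq\Gamma\subseteq Q(T)$, and has a seed is almost complete.*

**Proof.** *Step 1: the seed fills its branches.* Fix a vertex as above, a leaf $c\in V_2$, and sets $S_i\subseteq V_i$ of sizes $s_i\ge M$, for $i=1,3$. Put $u_i=|V_i\setminus S_i|$ and $m_i=\min(s_i,u_i)$, and suppose that $m_1+m_3\ge1$. Note that $s_iu_i\ge m_i\alpha n/2$.

There are $s_1s_3(u_1+u_3)$ quartets made of $c$, a leaf of $S_1$, a leaf of $S_3$, and a leaf of $(V_1\setminus S_1)\cup(V_3\setminus S_3)$. The probability that none of their splits lies in $Q$ is at most $\exp(-\alpha\ell^2(m_1+m_3)/2)$. For given $m_1,m_3$, there are at most $4n^{m_1+m_3+2}$ choices of the vertex, the leaf and the sets. So whp such a split lies in $Q$ for every choice. By repeated use of Lemma 1, a seed grows into the linked triple $(V_1,\{c\},V_3)$.

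For a pair $\{y,z\}\subseteq V_2$, the probability that $Q$ contains no $yz|st$ with $(s,t)\in V_1\times V_3$ is at most $\exp(-\alpha^2\lambda n)$. So by Lemma 1 we may assume that $(V_1,V_2,V_3)$ is linked and that all pairs in $V_2$ are links.

*Step 2: all splits across one edge are derived.* Apply Lemma 2 with $X=V_3$, $Y=V_1$, the leaf $c$, and $G$ the set of links in $V_1$. Condition (i) follows from Lemma 1. For (ii), the premises $xc|de$ and $xd|ef$ give $xc|df$ and $xc|ef$, and Lemma 1 applies again. So all pairs in $V_1$ are links, and likewise all pairs in $V_3$.

Let $y,z\in V_1$ and $t,u\in V_2\cup V_3$. If $t$ and $u$ lie in different branches, then $yz|tu\in\Gamma$ because $\{y,z\}$ is a link. Otherwise choose $s$ in the remaining branch, and obtain $yz|tu$ from $yz|st$ and $ys|tu$. Thus (7) holds when $X,Y$ are $V_1$ and $V_2\cup V_3$, in either order.

*Step 3: the two sides are resolved.* Let $c|de$ be a valid triple in $Y$ that lies in no small clade. The least clade inside $Y$ that contains it has children $Z_1\ni d,e$ and $Z_2\ni c$, with $|Z_1|+|Z_2|\ge4M$.

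If $|Z_1|\ge2M$, apply Lemma 2 to $X$, $Z_1$, $c$ and the set of pairs $\{d',e'\}$ for which $c|d'e'$ is known. Condition (ii) follows from (8), so $c|de$ is known.

Otherwise $|Z_2|\ge2M$, and we may assume that $f|de$ is observed for some $f\in Z_2$. If $f\ne c$, then $d|fc$ is known by the previous case, and (9) shows that $c|de$ is known.

The same argument applies with $X$ and $Y$ exchanged. Together with (7) and (10), this shows that $\Gamma$ is almost complete. $\square$

### 4.2 GROWING A SEED

Every $T\in B(n)$ has disjoint clades $L$ and $R$ whose sizes lie between $n/6$ and $n/3$. To find them, take an edge with at least $n/3$ leaves on each side. On each side, keep passing to the larger child until at most $n/3$ leaves remain.

The other leaves, at least $n/3$ of them, are the *middle leaves*. If $c$ is a middle leaf, then $L$, $\{c\}$ and $R$ lie in different branches of one vertex. Order the middle leaves by the position of this vertex on the path from $L$ to $R$, breaking ties arbitrarily, and denote the order by $\prec$.

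We need one growth lemma for each closure. For disjoint sets $A,B$ of size at least two, write $A\Vert B$ if $aa'|bb'\in\Gamma$ for all pairs $\{a,a'\}\subseteq A$ and $\{b,b'\}\subseteq B$. The first lemma is a quartet form of Meacham's rule for partial splits (see Semple and Steel [13]).

**Lemma 3** *Suppose that $\Gamma$ is also closed under (2). If $A\Vert B$ and $yt|uz\in\Gamma$, where $y\in A$, $t,u\in B$ and $z\notin A\cup B$, then $A\Vert(B\cup\{z\})$.*

**Proof.** For $y'\in A\setminus\{y\}$, the premises $yy'|tu$ and $yt|uz$ give $yy'|tz$. Rule (2) then gives $aa'|tz$ for every pair in $A$. A second use of (2) gives $aa'|bz$ for every $b\in B$. $\square$

Without rule (2), we use a chain of middle leaves $c_1\prec\dots\prec c_g$ to carry information between $L$ and $R$. For $y\in L$ and $t\in R$, let $q_j(y,t)$ be the valid split on $\{y,c_j,c_{j+1},t\}$. Let $A\subseteq L$, $B\subseteq R$, and let $I\subseteq[g]$ be an interval. We call $(A,B)$ *good on $I$* if:

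- $(A,\{c_j\},B)$ is linked for each $j\in I$;
- $q_j(y,t)\in\Gamma$ whenever $j,j+1\in I$, $y\in A$ and $t\in B$.

**Lemma 4** *Let $(A,B)$ be good on $I$, and let $j\in I$, $y\in A$, $t\in B$. If $z\in L$ and $yz|c_jt\in\Gamma$, then $(A\cup\{z\},B)$ is good on $I\cap[j,g]$. Symmetrically, if $z\in R$ and $yc_j|tz\in\Gamma$, then $(A,B\cup\{z\})$ is good on $I\cap[1,j]$.*

**Proof.** We prove the first statement. By Lemma 1, $(A\cup\{z\},\{c_j\},B)$ is linked and $yz|c_jt\in\Gamma$ for every $t\in B$. Suppose that $j+1\in I$, and write $c=c_j$ and $c'=c_{j+1}$.

If $c$ and $c'$ attach to the path at different vertices, then $q_j(y,t)=yc|tc'$, and we apply (1) to $yz|ct$ and $yc|tc'$. If they attach at the same vertex, then $q_j(y,t)=yt|cc'$, and we apply (1) to $yz|tc$ and $yt|cc'$. In both cases the conclusions include $yz|c't$ and $q_j(z,t)$. Now repeat the argument with $j+1$ in place of $j$. $\square$

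**Theorem 4** *There is an absolute constant $C$, and for each $\alpha>0$ a constant $C_\alpha$, such that the following hold for $T\in B(n)$.*

*(a) If $\lambda\ge C\ell^{-2}$, then whp $\mathrm{dy}(Q)$ is almost complete.*

*(b) If $\lambda\ge C\ell^{-2}\log\ell$, then whp $\mathrm{sd}(Q)$ is almost complete.*

*(c) If some vertex of $T$ has three branches of size at least $\alpha n$, and $\lambda\ge C_\alpha\ell^{-2}$, then whp $\mathrm{sd}(Q)$ is almost complete.*

**Proof.** In (a) and (b) take $\alpha=1/6$. By Theorem 3 it suffices to find a seed whp. We make $\lfloor\sqrt n\rfloor$ trials, and we show that each succeeds with conditional probability at least $n^{-1/4}$.

*Parameters.* For $d\in\mathbb Z$ put $\varphi(d)=(\alpha/200)\min\{2^{d/2},8^d\}$, and let

$$K=125-4\sum_{d\in\mathbb Z}2^d\log\big(1-\mathrm e^{-\varphi(d)/4}\big).$$

The series converges in both directions. Let $\kappa$ be the largest integer with $K2^\kappa\le\ell/4$, and let $\nu$ be the least integer with $2^\nu\ge M$. We take the constant in the theorem to be $64K^2$. Then $\lambda4^\kappa\ge1$ in (a) and (c), and $\lambda4^\kappa\ge\log\ell$ in (b). Finally, put

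$$h=2^\kappa/\log\ell,\qquad w_i=2^{-|i-\kappa|/4}\quad(0\le i\le\nu).$$

We have $\sum_i w_i<12$ and $w_i\ge1/(2\ell)$.

*Trials.* We fix disjoint sets of leaves, called *pools*, each of size at least $n/\ell^2$. A pool *of level $i$* has size $\lfloor\alpha w_in/24\rfloor$. Thus a set of at least $\alpha n$ leaves has room for two pools of every level.

A trial begins by choosing three unused leaves from three pools. It then performs steps of the following kind, each with a pool not yet visited in that trial, and it stops if a step fails.

> **Step.** We are given a pool $P$, a quota $s$, and a set $\mathcal T$ of triples of leaves already chosen in this trial. Inspect every quartet formed by a triple in $\mathcal T$ and an unused leaf of $P$. If at least $s$ leaves of $P$ lie in inspected quartets whose splits belong to $Q$, choose $s$ of them. Otherwise fail.

A chosen leaf counts as used in all later trials. Each trial will choose $O(M)$ leaves, so at least half of every pool always remains unused.

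No quartet is inspected twice. Within a trial, the most recently visited pool that the quartet meets identifies the step. A quartet inspected in an earlier trial contains leaves that are no longer available.

Divide the unused part of $P$ into $s$ groups of size at least $|P|/(4s)$, and ask for one success in each group. This shows that, given the past, the step succeeds with probability at least

$$\big(1-\mathrm e^{-\mu/(4s)}\big)^s,\qquad\text{where }\mu=p\,|\mathcal T|\,|P|. \tag{11}$$

Each trial has at most $25h$ *preliminary steps*, with $s=|\mathcal T|=1$. By (11), each succeeds with probability at least $\ell^{-5}$. So all of them succeed with probability at least $\exp(-125\cdot2^\kappa)$.

Then come *rounds* $i=1,\dots,\nu$. Round $i$ has at most four steps, each with quota $2^i$ and a pool of level $i$. Write $d=i-\kappa$. In (a) and (c) we shall have $|\mathcal T|=8^{i-1}$, so that

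$$\mu/2^i\ge(\alpha/200)\,\lambda4^iw_i\ge(\alpha/200)\,2^{2d-|d|/4}\ge\varphi(d).$$

In (b) we shall have $|\mathcal T|\ge4^{i-1}hw_i$, so that

$$\mu/2^i\ge(\alpha/100)\,\lambda2^ihw_i^2\ge(\alpha/100)\,2^{d-|d|/2}\ge\varphi(d).$$

By (11) and the definition of $K$, the trial succeeds with probability at least $\exp(-K2^\kappa)\ge n^{-1/4}$. It remains to specify the steps, and to check that a successful trial yields a seed.

*Case (c).* Place one pool of each level in each of the three branches, and begin with one leaf from each pool of level 0. In round $i$, choose $2^i$ leaves from each pool of level $i$. For $\mathcal T$, take all triples that have one chosen leaf of level $i-1$ in each branch. By Lemma 1, the chosen leaves form a linked triple. Keeping only one leaf of its second set gives a seed.

*Case (a).* Draw $T$ in the plane, so that $L$ and $R$ are intervals in the circular order of the leaves. In $R$, take as pools consecutive intervals

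$$R_0^-,\ R_1^-,\ \dots,\ R_\nu^-,\ R_\nu^+,\ \dots,\ R_1^+,\ R_0^+,$$

where the subscript is the level. Define pools $L_i^\pm$ in the same way. The middle leaves form one more pool.

Begin with $a\in L_0^-$, $b\in R_0^-$ and a middle leaf $c$. Two preliminary steps with the triple $\{a,b,c\}$ choose $a'\in L_0^+$ and $b'\in R_0^+$, so that $aa'|cb$ and $ac|bb'$ lie in $Q$. In round $i$, choose $2^i$ leaves from each of $R_i^-$ and $R_i^+$, using all triples of chosen leaves $(y,t,u)\in L_{i-1}^-\times R_{i-1}^-\times R_{i-1}^+$. Do the same with $L$ and $R$ exchanged.

Let $A$ and $B$ be the sets chosen so far in $L$ and $R$. We claim that, for $\Gamma=\mathrm{dy}(Q)$,

$$A\Vert(B\cup\{c\})\quad\text{and}\quad(A\cup\{c\})\Vert B. \tag{12}$$

After the preliminary steps, this follows from Lemma 3. When $z\in R$ is chosen by means of $(y,t,u)$, the four leaves occur in the circular order $y,t,z,u$. By planarity, their split is $yt|uz$ or $yu|tz$. In either case Lemma 3 adds $z$ to both relations in (12). Leaves of $L$ are added symmetrically. At the end, (12) shows that $(A,\{c\},B)$ is a seed.

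*Case (b).* Put $h_i=\lceil hw_i\rceil$ and $g=1+2\sum_{i=1}^\nu h_i$. Since $\nu=O(\log\ell)$, we have $g\le25h$. Among the middle leaves take $g$ pools of size $\lfloor n/(3g)\rfloor$, consecutive in the order $\prec$. Place one pool of each level in $L$, and one in $R$.

Begin with leaves $a\in L$ and $b\in R$ of level 0, and a leaf $c_1$ of the first middle pool. For $j<g$, a preliminary step with the triple $\{a,c_j,b\}$ chooses $c_{j+1}$ from the next middle pool. Then $(\{a\},\{b\})$ is good on $I=[g]$.

In round $i$, choose $2^i$ leaves of level $i$ in $L$, using the triples $(y,c_j,t)$ in which $y\in L$ and $t\in R$ are chosen leaves of level $i-1$, and $j$ is among the first $h_i$ elements of $I$. Choose $2^i$ leaves of level $i$ in $R$ in the same way, using the last $h_i$ elements of $I$. Then delete these $2h_i$ elements from $I$.

Apply Lemma 4 to the new leaves of $L$ in increasing order of $j$, and then to the new leaves of $R$ in decreasing order of $j$. It follows that the chosen sets $(A,B)$ are good on the shortened interval. After round $\nu$ one index $j$ remains, and $(A,\{c_j\},B)$ is a seed. $\square$

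In particular, take the caterpillar with $C\le\lambda\ell^2\le\beta\log\ell$. By Theorems 2 and 4, whp its semidyadic closure is only $1+o(1)$ times the size of the sample, while its dyadic closure contains almost every quartet.

### 4.3 DETERMINING THE WHOLE TREE

Give the valid splits independent arrival times, uniform on $[0,1]$, and let $Q_p$ consist of those that have arrived by time $p$. An inner edge $\sigma$ is surrounded by four clades. Let $D_\sigma$ be the set of valid splits with one leaf in each of them. The sets $D_\sigma$ are disjoint, and $|D_\sigma|\ge n-3$.

Let $\tau$ be the first time at which $Q_p$ meets every $D_\sigma$. Rearranging the four clades around $\sigma$ changes only the splits in $D_\sigma$. Therefore $Q_p$ does not determine $T$ when $p<\tau$ (Steel [14]).

**Theorem 5** *For every $T\in B(n)$, whp $\mathrm{sd}(Q_\tau)=Q(T)$. Consequently, uniformly in $p$ and $T$, the probability that $Q_p$ determines $T$ and the probability that $\mathrm{sd}(Q_p)=Q(T)$ are both*

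$$\prod_\sigma\big(1-(1-p)^{|D_\sigma|}\big)+o(1). \tag{13}$$

**Proof.** The first inner edge on a longest path of $T$ has $|D_\sigma|\le2n$. So whp $\tau>1/(n\ell)$, and by Theorem 4(b) we may assume that $\Gamma=\mathrm{sd}(Q_\tau)$ is almost complete.

Call a split *local* if its four leaves lie in one small clade. The local members of a given $D_\sigma$ all lie in the same maximal small clade, so there are at most $(4M)^4$ of them. Let $\tau'\ge\tau$ be the first time at which every $D_\sigma$ has received a non-local member, and let $\sigma'$ be the last edge to receive one. Each $D_\sigma$ has at least $n/2$ non-local members, so whp $\tau'\le4\ell/n$.

Both $\tau'$ and $\sigma'$ are independent of the arrival times of the local splits. Hence the probability that a local member of $D_{\sigma'}$ arrives before $\tau'$ is at most $(4M)^4\cdot4\ell/n+o(1)=o(1)$. We may therefore assume that $\tau=\tau'$.

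The rest of the argument is deterministic. It parallels the characterization in [14] of the sets of triples that determine a rooted tree. Take complementary clades $X,Y$ of size at least $n/3$. Every small clade lies in one of them. Since $\Gamma$ is almost complete, (7) holds, and every valid triple in $Y$ that lies in no small clade is known. We show by induction on $|Z|$ that all valid triples in a small clade $Z\subseteq Y$ are known.

Let $Z_1,Z_2$ be the children of $Z$, and suppose that $|Z_1|\ge2$. The edge that cuts off $Z_1$ supplies a non-local split $fc|de\in Q_\tau$, in which $d,e$ lie in different children of $Z_1$, $c\in Z_2$ and $f\notin Z$. If $f\in X$, then $c|de$ is known. If $f\in Y$, then non-locality implies that $f|cd$ lies in no small clade, so it is known. For $x\in X$, the premises $fx|cd$ and $fc|de$ then give $xc|de$. So $c|de$ is known in this case too.

All valid triples in $Z_1$ are known by induction. By (8), we may therefore move $e$ within its child of $Z_1$, and then $d$ within the other child. The second conclusion of (8) covers pairs inside one child. Thus one known triple $c|de$, with $d,e$ in different children of $Z_1$, makes $c|d'e'$ known for every pair in $Z_1$.

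If $Z_2=\{c\}$, the induction step is complete. Otherwise the same argument gives a leaf $d_0\in Z_1$ such that $d_0|cc'$ is known for all $c'\in Z_2\setminus\{c\}$. Choose $e_0$ in the child of $Z_1$ that does not contain $d_0$. By (9), the triples $c|d_0e_0$ and $d_0|cc'$ make $c'|d_0e_0$ known. As before, $c'|d'e'$ is then known for every pair in $Z_1$. Exchanging $Z_1$ and $Z_2$ completes the induction.

So all valid triples in $Y$ are known, and the same holds with $X$ and $Y$ exchanged. By (7) and (10), $\Gamma=Q(T)$. Finally, the product in (13) equals $\mathbb P[\tau\le p]$, because the sets $D_\sigma$ are disjoint. $\square$

## 5 CONCLUSION

(1) Formula (13) refines the $\Omega(n^3)$ lower bound of [3] for exact recovery from random quartets into an asymptotic probability for every tree. For the caterpillar, the sizes $|D_\sigma|$ are $i(n-2-i)$ for $1\le i\le n-3$. For fixed $\lambda>0$, the probability therefore tends to $\prod_{i\ge1}(1-\mathrm e^{-i\lambda})^2$.

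For the completely balanced tree, $n/2$ edges have $|D_\sigma|=2(n-4)$, and all other inner edges have $|D_\sigma|\ge16(n-8)$. With $2\lambda=\log(n/2)+x$, the probability tends to $\exp(-\mathrm e^{-x})$. Since $\mathrm{sd}(Q)$ can be computed in polynomial time, these probabilities are attained by an efficient method that also proves its answer unique.

(2) Our thresholds for almost complete closure are determined only up to constant factors. We have not proved that they are sharp. For the semidyadic rule, the threshold value of $\lambda$ lies between constant multiples of $\ell^{-2}$ and $\ell^{-2}\log\ell$ for every tree, and both extremes occur. Its order for intermediate shapes remains open.

(3) For $k\ge\log n$, Theorem 1 shows that rules of order $k$ need $\Omega(n^3/k^2)$ random quartets. We do not know whether this is the right order when $k$ is much larger than $\log n$.
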